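\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\LB}{\bar{\mathcal L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The optimal order of the consensus rate for two populations\\ with time-delayed coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hegselmann--Krause model of Cicolani and Pignotti, in which two populations communicate through their leaders with a delay $\tau$. For positive continuous influence functions we prove exponential consensus at an explicit rate. The rate is optimal for all population sizes, numbers of leaders and delays, up to a factor depending only on the ratio between the bounds of the influence functions. For large delays it has order $\tau^{-3}$, whereas earlier estimates are exponentially small in $\tau$. If the influence functions are Lipschitz functions of the difference of the opinions, the prefactor is also independent of the delay and of the numbers of agents. For merely continuous influence functions, a planar example has transients longer than any power of $\tau$.
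\end{abstract}

\section{Introduction}

In the Hegselmann--Krause model \cite{HK}, each agent moves towards a weighted average of the opinions it receives. When information takes time to travel, these opinions are out of date, and the model becomes a system of delay equations. Consensus was obtained for small delays in \cite{CPP}, and for transmission delays of any size in \cite{Has,ConP}; see \cite{RC} for the second-order model. Later work treats leadership \cite{COP,ChCP}, directed networks with communication failures \cite{CCP1,CCP2}, and reaction delays \cite{CHP}. The question addressed here is how long consensus takes.

We study the model introduced in \cite{CP}. Two populations have $N$ and $M$ agents, $2\le M\le N$, with opinions $x_i(t),y_i(t)\in\RR^d$. The first $k$ agents of the first population and the first $h$ of the second are \emph{leaders}, where $1\le k<N$ and $1\le h<M$. The others are \emph{followers}. Only leaders listen to the other population, and they do so with a delay $\tau>0$:
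\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=\frac1{N+h-1}\Big[\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i)+\sum_{j=1}^h\phi(x_i,y_j^\tau)(y_j^\tau-x_i)\Big],&& i\le k,\\
\dot x_i&=\frac1{N-1}\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i),&& i>k,\\
\dot y_i&=\frac1{M+k-1}\Big[\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i)+\sum_{j=1}^k\phi^*(y_i,x_j^\tau)(x_j^\tau-y_i)\Big],&& i\le h,\\
\dot y_i&=\frac1{M-1}\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i),&& i>h.
\end{aligned}
\end{equation}
Here $x_j^\tau(t)=x_j(t-\tau)$, $y_j^\tau(t)=y_j(t-\tau)$, and the influence functions $\psi,\psi^*,\phi,\phi^*$ are continuous and positive on $\RR^d\times\RR^d$. The leaders have continuous initial data on $[-\tau,0]$. The followers have data at $t=0$, which we extend to $[-\tau,0]$ as constants. See \cite{Hale} for existence of solutions; uniqueness will not be needed.

Let $\Omega$ be the convex hull of all the initial opinions, and let $\Gamma,\Lambda$ be constants with
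\[
0<\Gamma\le\psi,\psi^*,\phi,\phi^*\le\Lambda\qquad\text{on }\Omega\times\Omega .
\]
We list all $N+M$ opinions as $z_i$ and define the diameters
\[
d(t):=\max_{i,j}|z_i(t)-z_j(t)|,\qquad
D(t):=\max_{i,j}\ \max_{s,s'\in[t-\tau,t]}|z_i(s)-z_j(s')|,\qquad D_0:=D(0).
\]
Thus $d(t)\le D(t)$.

\begin{Definition}
A solution converges to consensus if $d(t)\to0$ as $t\to\infty$. For $\delta\in(0,\frac12]$, its consensus time is $T_\delta:=\inf\{t\ge0: D(t)\le\delta D_0\}$.
\end{Definition}

The main theorem of Cicolani and Pignotti \cite{CP} gives convergence to consensus, without a rate. The closest quantitative result we know is due to Cicolani, Continelli and Pignotti \cite[Theorem 2.1]{CCP1}, who prove exponential consensus on every strongly connected digraph. The graph of \eqref{model} has depth three. For such a graph, the fraction of the diameter removed in one step of their iteration \cite[(2.26)]{CCP1} contains a factor exponentially small in $\tau$ and the inverse cube of the number of agents. An exponential loss in $\tau$ is also present in the extension to rooted digraphs \cite[(3.21)]{CCP2}, and already for all-to-all interaction \cite{ConP}.

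We identify the correct rate. Set
\begin{equation}\label{rate}
p:=\frac{\Lambda hk}{N^2},\qquad q:=\frac{\Lambda hk}{M(M+k)},\qquad \ell:=\frac hN+p\tau,\qquad
\gamma:=\min\Big\{q,\ \frac1\tau\log\Big(1+\frac1{\ell^2}\Big)\Big\}.
\end{equation}
Note that $p\le2q$. Up to absolute factors, $\gamma$ equals $q$ when $q\tau\le1$, and $1/(p^2\tau^3)$ when $p\tau\ge1$. Throughout the paper, $c$ and $C$ denote positive constants that \emph{depend only on $\Gamma/\Lambda$} and may change from line to line. Our results are the following.
\begin{itemize}
\item With no further assumption, every solution satisfies $d(t)=O(e^{-c\gamma t})$ (Theorem \ref{main}). For every choice of $N,M,h,k,\tau$, the order of $\gamma$ cannot be improved (Theorem \ref{sharp}).
\item Suppose that the influence functions are $L$-Lipschitz functions of the difference of their arguments, as are those in the simulations of \cite{CP}. Then
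\[
D(t)\le2D_0\exp\Big(\frac{L^2D_0^2}{2\Gamma^2}-c\gamma t\Big),\qquad t\ge C\tau .
\]
So the consensus time is $O(\tau^3)$, with no smallness condition on the data. For general $\alpha$-H\"older influence functions it is $O(\tau^{3+2/\alpha})$ (Corollary \ref{cor}); we do not claim that this last exponent is optimal.
\item Continuity alone gives no polynomial bound on the consensus time, at least for planar opinions (Theorem \ref{slow}).
\item On any network, with bounded time-dependent delays and communication failures, a contraction estimate for the linearized system passes to the nonlinear one, provided that the influence functions are positive Lipschitz functions of the difference of the opinions (Theorem \ref{network}).
\end{itemize}

As in \cite{Has,RC,ConP,CP}, we use invariance of the convex hull and contraction of $D$ over successive time intervals. The exponential loss in $\tau$ is avoided by showing that an exponential of a quadratic function of the opinions is nearly a subsolution of a constant-coefficient system. This adapts the Cole--Hopf type substitution used for parabolic equations with quadratic gradient terms \cite{LSU}, and rests on the convexity inequality behind the Donsker--Varadhan entropy of jump processes \cite{DV}. The constant-coefficient system is treated by a renewal argument; for the relation between delayed consensus and Markov processes, see \cite{Atay}. For linear equations with a large delay, diffusive relaxation on the scale $\tau^3$ is a known phenomenon \cite{LWY,Koz}, and very long transients are known for other nonlinear delay equations \cite{GPM}. Our contribution is a global estimate for the nonlinear model, with matching bounds in all five parameters.

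Section \ref{prel} contains the comparison lemmas and the estimate for constant coefficients. The upper bounds are proved in Section \ref{cons}, and the lower bounds in Section \ref{opt}.

\section{Preliminaries}\label{prel}

System \eqref{model} has the form
\begin{equation}\label{general}
\dot z_i(t)=\sum_j r_{ij}(t)\big(z_j(t-\tau_{ij})-z_i(t)\big),\qquad
r_{ij}(t)=w_{ij}\,f_{ij}\big(z_i(t),z_j(t-\tau_{ij})\big).
\end{equation}
Here $w_{ij}$ is the normalizing factor (zero if $i$ does not listen to $j$), $f_{ij}$ is the influence function, and $\tau_{ij}\in\{0,\tau\}$. Lemmas \ref{minimum} and \ref{transform} hold for every finite system \eqref{general} with continuous positive $f_{ij}$. In them, $w_{ij}\ge0$ and $\tau_{ij}\in[0,\tau]$ may be measurable, locally bounded functions of time.

With coefficients $r_{ij}(t)\ge0$ we associate the linear operator
\[
(\LL g)_i(t):=\dot g_i(t)-\sum_jr_{ij}(t)\big(g_j(t-\tau_{ij})-g_i(t)\big).
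\]
When it is used for $t\ge s$, the real functions $g_i$ are continuous for $t\ge s-\tau$ and locally Lipschitz for $t\ge s$. Differential inequalities hold almost everywhere. We begin with the usual minimum principle.

\begin{Lemma}\label{minimum}
Let $J$ be a set of agents. Suppose that $g_i(s)\ge0$ and $(\LL g)_i\ge0$ on $[s,s']$ for $i\in J$. Suppose also that each value $g_j(t-\tau_{ij})$ entering these inequalities with $j\notin J$, or with $t-\tau_{ij}<s$, is nonnegative. Then $g_i\ge0$ on $[s,s']$ for $i\in J$.
\end{Lemma}

\begin{proof}
Let $m(t)$ be the maximum over $i\in J$ and over $[s,t]$ of the negative part of $g_i$, and let $r_i=\sum_jr_{ij}$. Then $\dot g_i+r_ig_i\ge-r_im$ for $i\in J$. Hence $m(t)\le\max_i\|r_i\|_{L^\infty(s,s')}\int_s^tm$, and Gr\"onwall's lemma gives $m=0$.
\end{proof}

Apply the lemma to affine functions of the opinions. It shows that all opinions at times $t\ge s-\tau$ lie in the convex hull of the opinions held during $[s-\tau,s]$. In particular, they stay in $\Omega$, and $D$ is nonincreasing.

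The next lemma links the nonlinear system to a linear one.

\begin{Lemma}\label{transform}
Let $z$ solve \eqref{general}, with $f_{ij}\ge\Gamma$ on $\Omega\times\Omega$. Fix $s\ge0$ and two opinions $\xi,\xi'$ held at times $\ge s-\tau$. Let $\LB$ be the operator with coefficients $w_{ij}\bar f_{ij}$, where the $\bar f_{ij}\ge\Gamma$ are constants. Assume that, for some $\varepsilon\ge0$ and $\eta>0$,
\begin{equation}\label{close}
|f_{ij}(\zeta,\zeta')-\bar f_{ij}|\le\Gamma\Big(\varepsilon+\frac{|\zeta-\zeta'|}\eta\Big)
\qquad\text{whenever }\zeta,\zeta'\in\Omega,\ |\zeta-\xi|\le\eta .
\end{equation}
Then for every $\kappa\ge2/\eta^2$ there are functions $g_i:[s-\tau,\infty)\to[0,1]$ such that
\begin{enumerate}
\item[(a)] $(\LB g)_i\ge-4\varepsilon^2\sum_jr_{ij}$ on $[s,\infty)$;
\item[(b)] $g_i(t)=1$ if $\kappa|z_i(t)-\xi|^2\ge1$;
\item[(c)] $g_i(t)\le4\kappa\big(D(s)^2-|\xi-\xi'|^2\big)$ if $z_i(t)=\xi$.
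\end{enumerate}
\end{Lemma}

\begin{proof}
Define
\[
P(\zeta):=2\kappa\big(|\zeta-\xi'|^2-D(s)^2\big)-\kappa|\zeta-\xi|^2,\qquad
F_i:=e^{P(z_i)},\qquad g_i:=\min\{1,\,2(1-F_i)\}.
\]
For $t\ge s-\tau$ we have $|z_i(t)-\xi'|\le D(s)$, so $F_i\le e^{-\kappa|z_i-\xi|^2}\le1$. This gives $0\le g_i\le1$ and (b). Property (c) follows from $1-e^{P(\xi)}\le-P(\xi)$.

To prove (a), put $\Delta_{ij}=z_j(t-\tau_{ij})-z_i(t)$ and
\[
\sigma_{ij}:=P(z_j(t-\tau_{ij}))-P(z_i(t))=\langle\nabla P(z_i(t)),\Delta_{ij}\rangle+\kappa|\Delta_{ij}|^2 .
\]
With $f_{ij}$ evaluated along the solution, \eqref{general} gives
\[
(\LB F)_i=F_i\sum_j\Big[w_{ij}\big(f_{ij}\sigma_{ij}-\bar f_{ij}(e^{\sigma_{ij}}-1)\big)-\kappa r_{ij}|\Delta_{ij}|^2\Big].
\]
For $a,b>0$ and real $\sigma$, maximizing in $\sigma$ and using $\log(a/b)\le a/b-1$, we have
\[
a\sigma-b(e^\sigma-1)\le a\log\frac ab-a+b\le\frac{(a-b)^2}b .
\]
Since $f_{ij}\bar f_{ij}\ge\Gamma^2$, whenever $|z_i(t)-\xi|\le\eta$ we obtain
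\[
(\LB F)_i\le F_i\sum_jr_{ij}\Big[\Big(\varepsilon+\frac{|\Delta_{ij}|}\eta\Big)^2-\kappa|\Delta_{ij}|^2\Big]\le2\varepsilon^2\sum_jr_{ij}.
\]
If $g_i(t)<1$, then $|z_i(t)-\xi|\le\eta$ by (b). Moreover $g_i=2(1-F_i)$ near $t$, while $g_j\le2(1-F_j)$ always. Hence $(\LB g)_i\ge-2(\LB F)_i$, which is (a). At almost every time with $g_i(t)=1$ we have $\dot g_i(t)=0$, and then $(\LB g)_i\ge0$.
\end{proof}

\begin{Lemma}\label{recursion}
Let $\eta>0$ and $b_n\in[0,1)$. If $a_n\ge0$ and $a_{n+1}^2\le a_n^2-b_n\min\{\eta^2,a_n^2\}$ for all $n\ge0$, then
\[
a_n\le a_0\exp\Big(\frac{a_0^2}{2\eta^2}-\frac12\sum_{j<n}b_j\Big).
\]
\end{Lemma}

\begin{proof}
We may assume $a_n>0$. Put $u_j=a_j^2/\eta^2$. At step $j$, the number $u_j$ decreases by at least $b_j$ if $u_j\ge1$, and $\log u_j$ decreases by at least $b_j$ otherwise. Hence $u_n+\log u_n\le u_0+\log u_0-\sum_{j<n}b_j$.
\end{proof}

We return to \eqref{model}. After a change of time scale, \emph{we assume $\Lambda=1$ in the rest of this section and in the proofs of Theorems \ref{main} and \ref{sharp}}. Let $X$ and $Y$ be the index sets of the two populations. We have $\sum_jw_{ij}=1$ for every $i$, and $w_{ij}\ge1/(2N)$ for distinct $i,j\in X$. Set
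\[
w_1=\frac k{N-1},\qquad w_2=\frac{N-k}{N+h-1},\qquad w_3=\frac h{N+h-1}.
\]
In $X$, these are the total weights that a follower gives to the leaders, that a leader gives to the followers, and that a leader gives to $Y$. Define $w_1^*,w_2^*,w_3^*$ for $Y$ by exchanging $(N,k)$ and $(M,h)$. All six numbers, as well as $p$ and $q$, are at most $1$, and
\begin{equation}\label{sizes}
\frac p2\le w_1w_3\le2p,\quad q\le w_1^*w_3^*\le3q,\quad \frac h{2N}\le w_3\le\frac hN,\quad
w_1+w_2\ge\frac12,\quad w_1^*+w_2^*+w_3^*\ge1 .
\end{equation}

\begin{Lemma}\label{barriers}
Let $\LL$ have measurable coefficients with $\Gamma w_{ij}\le r_{ij}(t)\le w_{ij}$, and let $s\ge0$.
\begin{enumerate}
\item[(a)] Let $(J,\varrho)$ be $(X,p)$ or $(Y,q)$, and let $m\ge0$. Suppose that $g_i(s)\ge0$ and $(\LL g)_i\ge0$ on $[s,s']$ for $i\in J$, and that $g_j\ge m$ on $[s-\tau,s'-\tau]$ for the leaders $j$ of the other population. Then
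\[
g_i(t)\ge m\big(1-2e^{-c\varrho(t-s)}\big),\qquad i\in J,\ t\in[s,s'].
\]
\item[(b)] If $g\ge0$ on $[s-\tau,\infty)$ and $\LL g\ge0$ on $[s,\infty)$, then
\[
\min_{i\in X}g_i(t)\ge e^{-C(h/N+p(t-s))}\min_{i\in X}g_i(s),\qquad t\ge s .
\]
\item[(c)] There is $\theta$ with $\LL\theta\ge1$ on $[s,\infty)$ and $0\le\theta_i(t)\le C(t-s+2\tau)/(p\tau)$ for $t\ge s-\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
On $X$ define $\chi_i=\chi_{\rm l}$ for leaders and $\chi_i=\chi_{\rm f}$ for followers, where
\[
\chi_{\rm l}=\frac1{\Gamma w_3}\Big(1+\frac{w_2}{\Gamma w_1}\Big),\qquad \chi_{\rm f}=\chi_{\rm l}+\frac1{\Gamma w_1}.
\]
Define $\chi$ on $Y$ in the same way with the starred weights. For $J=X$ or $Y$ and $i\in J$,
\begin{equation}\label{chi}
-\sum_{j\in J}r_{ij}(\chi_j-\chi_i)+\sum_{j\notin J}r_{ij}\chi_i\ge1 .
\end{equation}
Indeed, in $X$ the left side is at least $\Gamma w_1(\chi_{\rm f}-\chi_{\rm l})=1$ for a follower, and at least $-w_2/(\Gamma w_1)+\Gamma w_3\chi_{\rm l}=1$ for a leader. The same computation applies in $Y$. By \eqref{sizes}, $\chi_J:=\max_J\chi\le C/\varrho$.

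(a) Let $b_i(t)=(1+\chi_i/\chi_J)e^{-(t-s)/(2\chi_J)}$ on $J$, and $b_i=0$ elsewhere. By \eqref{chi}, $\LL b\ge0$ on $J$. Lemma \ref{minimum}, applied to $g-m+mb$, gives the claim.

(b) Let $\sigma=2w_3/\Gamma$. Put $b_i(t)=e^{-w_1\sigma(t-s)}$ on the followers of $X$, the same function divided by $1+\sigma$ on the leaders of $X$, and $b_i=0$ on $Y$. For a follower of $X$, $(\LL b)_i/b_i\le-w_1\sigma+w_1\sigma/(1+\sigma)\le0$. For a leader of $X$,
\[
(\LL b)_i/b_i\le-w_1\sigma-\Gamma w_2\sigma+w_3\le-\Gamma\sigma/2+w_3=0 .
\]
Lemma \ref{minimum} gives $g\ge b\min_Xg(s)$ on $X$. Conclude by $(1+\sigma)^{-1}\ge e^{-\sigma}$ and \eqref{sizes}.

(c) Let $\bar\chi=\max_i\chi_i\le C/p$ and $\theta_i(t)=\chi_i+\bar\chi(t-s+\tau)/\tau$. We have $\theta_i(t)-\theta_j(t-\tau)\ge\chi_i$ for all $i,j$, so \eqref{chi} gives $\LL\theta\ge1$.
\end{proof}

Now let $\LB$ be the operator of \eqref{model} with four constant influence functions $\bar\psi,\bar\psi^*,\bar\phi,\bar\phi^*\in[\Gamma,1]$. Put $A=\bar\psi w_1$, $B=\bar\psi w_2$, $E=\bar\phi w_3$, and define $A^*,B^*,E^*$ likewise. Let $u,U$ be the means of $g$ over the followers and the leaders of $X$, and let $v,V$ be those for $Y$. If $\LB g=0$, then
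\begin{equation}\label{means}
\begin{aligned}
\dot u&=A(U-u),&\qquad \dot U&=B(u-U)+E\big(V(t-\tau)-U\big),\\
\dot v&=A^*(V-v),& \dot V&=B^*(v-V)+E^*\big(U(t-\tau)-V\big).
\end{aligned}
\end{equation}
If $\LB g\ge0$, the same relations hold with $\ge$. The transfer function of the first line, from the input $V(t-\tau)$ to the output $U$, is
\[
H=\frac RQ,\qquad R(\lambda)=E(\lambda+A),\qquad Q(\lambda)=R(\lambda)+\lambda(\lambda+A+B).
\]
Define $H^*,R^*,Q^*$ from the second line.

\begin{Lemma}\label{mixture}
We have
\[
H(\lambda)=\sum_{i=1}^2\frac{\vartheta_i\mu_i}{\lambda+\mu_i},\qquad \vartheta_i>0,\quad \vartheta_1+\vartheta_2=1,\quad \mu_i\ge cp,
\]
and $H^*$ has a representation with the same properties. In the representation of $H$, one index satisfies $\vartheta_i\ge c$ and $\mu_i\le Cp$.
\end{Lemma}

\begin{proof}
We have $Q(\lambda)=\lambda^2+(A+B+E)\lambda+AE$ and $Q(-E)=-BE<0$. So the roots $-\mu_1,-\mu_2$ of $Q$ satisfy $0<\mu_1<E<\mu_2\le3$ and $\mu_1\ge AE/3\ge cp$. In the partial fraction expansion, $H(0)=1$ gives $\vartheta_1+\vartheta_2=1$, and $\lambda\to\infty$ gives $\vartheta_1\mu_1+\vartheta_2\mu_2=E$. Hence both $\vartheta_i$ are positive. The same proof applies to $H^*$, since $q\ge p/2$.

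Finally, $\sum_i\vartheta_i/\mu_i=-H'(0)=(A+B)/(AE)\ge c/p$. One index therefore has $\vartheta_i/\mu_i\ge c/p$. As $\vartheta_i\le1$ and $\mu_i\ge cp$, this index has the required properties.
\end{proof}

The last lemma is a weak Harnack inequality on the time scale $p^2\tau^3$.

\begin{Lemma}\label{harnack}
There are $\beta\in(0,1)$ and $C_*\ge1$, depending only on $\Gamma$, with the following property. Let $p\tau\ge1$ and $T=C_*p^2\tau^3$. Suppose that $g\ge0$ on $[s-\tau,\infty)$ and $\LB g\ge0$ on $[s,\infty)$. Suppose also that $g_i(t)\ge1$ on at least half of the set $\{\text{leaders of }X\}\times[s,s+2\tau)$, for the product of counting and Lebesgue measure. Then $g_i(t)\ge\beta$ for all $i$ and all $t\ge s+T-\tau$.
\end{Lemma}

\begin{proof}
We take $s=0$.

\emph{Step 1: a renewal inequality.} Let $\sigma,\sigma^*$ be independent random variables with Laplace transforms $H,H^*$. By Lemma \ref{mixture}, each is a mixture of two exponential variables. The variable $Z:=2\tau+\sigma+\sigma^*$ satisfies $\EE Z^2\le C\tau^2$, because $1/p\le\tau$.

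Replace $U$ and $V$ by zero at negative times, which only lowers the inputs in \eqref{means}. Each line of \eqref{means} is a $2\times2$ system with nonnegative off-diagonal entries, so its fundamental matrix is nonnegative. Variation of constants gives, for all real $t$,
\[
U(t)\ge\EE V(t-\tau-\sigma),\qquad V(t)\ge\EE U(t-\tau-\sigma^*).
\]
Thus $U(t)\ge\EE U(t-Z)$, and the right side vanishes for $t<2\tau$.

For $t\in[0,2\tau)$ let $W_0(t)$ be the fraction of leaders of $X$ with $g_i(t)\ge1$, and set $W_0=0$ elsewhere. Then $0\le W_0\le1$, $\int W_0\ge\tau$, and $U(t)\ge W_0(t)+\EE U(t-Z)$ for all $t$. Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent copies of $Z$. Iteration yields
\[
U(t)\ge W(t):=\EE\sum_{j\ge0}W_0(t-S_j).
\]
The $S_j$ are at least $2\tau$ apart, so at most one term of the sum is nonzero. Hence $0\le W\le1$.

\emph{Step 2: $W$ is not small on average.} Let $t>0$ and $K\ge1$. By Markov's inequality and the spacing of the $S_j$, the probability that no $S_j$ lies in $[t,t+K\tau]$ is
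\[
\sum_j\PP(S_j<t,\ S_{j+1}>t+K\tau)\le\EE Z^2\ \EE\sum_{j:\,S_j<t}\frac1{(K\tau+t-S_j)^2}\le\sum_{i\ge0}\frac C{(K+2i)^2}.
\]
Fix $K=K(\Gamma)$ so that this is at most $\frac12$. Then the integral of $W$ over $[t,t+(K+2)\tau]$ is at least $\tau/2$. So this interval contains a point $t'$ with
\[
W(t')\ge\frac1{2K+4}=:8\beta .
\]

\emph{Step 3: $W$ varies slowly.} For $n\ge1$,
\[
W(t)=\EE W(t-S_n)+\EE\sum_{j<n}W_0(t-S_j).
\]
The last sum is at most $1$ and vanishes unless $S_n>t$. Its expectation is therefore at most $\EE S_n/t\le Cn\tau/t$. The same holds at $t'$.

Let $\vartheta\ge c$ and $\mu\le Cp$ be the weight and the rate singled out in Lemma \ref{mixture}. Let $J_n$ count how many of the first $n$ copies of $\sigma$ are drawn from this component. Then $J_n$ is binomial, and $\PP(J_n<n\vartheta/2)\le4/(n\vartheta)$ by Chebyshev's inequality.

Given $J_n=j\ge1$, the variable $S_n$ is the sum of a gamma variable of shape $j$ and rate $\mu$, and of an independent variable. The gamma density is unimodal and, by Stirling's bound, at most $\mu/\sqrt j$. A translation by $t'-t$ thus changes the conditional law by at most $\mu(t'-t)/\sqrt j$ in total variation. As $0\le W\le1$ and $t'-t\le C\tau$, we conclude that
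\[
W(t)\ge W(t')-C\Big(\frac{n\tau}t+\frac1n+\frac{p\tau}{\sqrt n}\Big).
\]
Choose $n=\lceil C_1(p\tau)^2\rceil$ with $C_1$ large, and then $T_0=C_2p^2\tau^3$ with $C_2$ large, both constants depending only on $\Gamma$. We obtain $U(t)\ge W(t)\ge4\beta$ for all $t\ge T_0$.

\emph{Step 4: from the mean to all agents.} The inequalities $(\LB g)_i\ge0$ for $i\in Y$ involve the leaders of $X$ only through their mean $U$. We may therefore replace each of these leaders by $U$ and use Lemma \ref{barriers}(a). This gives $g\ge2\beta$ on $Y$ for $t\ge T_0+\tau+C/q$. A second application gives $g\ge\beta$ on $X$ after a further time $\tau+C/p$. Since $1/q\le2/p\le2\tau$, the lemma follows.
\end{proof}

\section{Exponential consensus}\label{cons}

The regularity of the influence functions enters only through the following length.

\begin{Definition}
Let $\varepsilon\ge0$. A number $\eta>0$ is $\varepsilon$-admissible if, for each $f\in\{\psi,\psi^*,\phi,\phi^*\}$,
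\[
|f(\zeta,\zeta')-f(\xi,\xi)|\le\Gamma\Big(\varepsilon+\frac{|\zeta-\zeta'|}\eta\Big)
\qquad\text{for all }\zeta,\zeta',\xi\in\Omega\text{ with }|\zeta-\xi|\le\eta .
\]
\end{Definition}

\begin{Remark}\label{admissible}\rm
An $\varepsilon$-admissible number exists for every $\varepsilon>0$. Let $\omega(r)$ be the largest value of $|f(\zeta,\zeta')-f(\xi,\xi)|$ over the four functions and over points of $\Omega$ with $|\zeta-\xi|,|\zeta'-\xi|\le r$. Then $\omega(r)\to0$ as $r\to0$, and it suffices that
\[
\omega(2\Lambda\eta/\Gamma)\le\Gamma\varepsilon .
\]
Indeed, the required inequality is trivial if $|\zeta-\zeta'|\ge\Lambda\eta/\Gamma$. Otherwise both $\zeta$ and $\zeta'$ are within $2\Lambda\eta/\Gamma$ of $\xi$.

If each $f$ is an $L$-Lipschitz function of $\zeta-\zeta'$, then $\eta=\Gamma/L$ is $\varepsilon$-admissible for every $\varepsilon\ge0$.
\end{Remark}

\begin{Theorem}\label{main}
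There are positive constants $c_0,c,C$, depending only on $\Gamma/\Lambda$, such that every solution of \eqref{model} satisfies the following estimates, with $p$ and $\gamma$ as in \eqref{rate}.
\begin{enumerate}
\item[(i)] If $p\tau\le1$, then $D(t)\le2D_0e^{-c\gamma t}$ for all $t\ge C\tau$.
\item[(ii)] If $p\tau\ge1$ and $\eta$ is $\varepsilon$-admissible for $\varepsilon=c_0/(\tau\sqrt{\Lambda p})$, then
\[
D(t)\le2D_0\exp\Big(\frac{D_0^2}{2\eta^2}-c\gamma t\Big)\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
In all cases, $\limsup_{t\to\infty}t^{-1}\log d(t)\le-c\gamma$.
\end{Theorem}

\begin{proof}
Fix $s\ge0$ with $D(s)>0$. Steps 1--3 prove (i), and Step 4 proves (ii).

For (i), let $\LL$ have the coefficients $r_{ij}(t)$ of the given solution. For a unit vector $e$, put $g_i=(\langle z_i,e\rangle-m_e)/D(s)$, where $m_e$ is the minimum of $\langle z_j,e\rangle$ over all agents and over $[s-\tau,s]$. Then $\LL g=0$, and $0\le g\le1$ on $[s-\tau,\infty)$. A bound for the oscillation of $g$ over all agents and over $[s'-\tau,s']$, uniform in $e$, is a bound for $D(s')/D(s)$.

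\emph{Step 1: a fixed contraction when $p\tau\le1$.} Replacing $g$ by $1-g$ if necessary, assume that the mean of $g(s)$ over $X$ is at least $\frac12$. For $i\in X$,
\[
\dot g_i\ge-g_i+\frac\Gamma{2N}\sum_{j\in X\setminus\{i\}}g_j .
\]
In particular $g_j(t)\ge e^{-(t-s)}g_j(s)$. Inserting this bound gives $\min_Xg(s+1)\ge\Gamma/12$.

Let $T=1+2\tau+C_1/q$, where $C_1$ is such that the factor $1-2e^{-cC_1}$ from Lemma \ref{barriers}(a) is at least $\frac12$. Then $pT\le C$. By Lemma \ref{barriers}(b), there is $m=m(\Gamma)\in(0,1)$ such that $g\ge m$ on $X$ during $[s+1,s+T]$. By Lemma \ref{barriers}(a), started at $s+1+\tau$, we have $g\ge m/2$ on $Y$ during $[s+T-\tau,s+T]$. Hence
\begin{equation}\label{fixed}
D(s+T)\le(1-m/2)D(s),\qquad T\le C(\tau+1/q).
\end{equation}

\emph{Step 2: a stronger contraction when $q\tau\ge1$ and $\ell$ is small.} Let $o(t)=\max_Xg(t)-\min_Xg(t)$. Subtracting the equations of a maximizing and a minimizing agent gives
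\[
\dot o\le-\frac\Gamma2\,o+\frac{2h}N .
\]
Let $K\ge1$, $s_1=s+K\tau$ and $s_2=s_1+(K+2)\tau$. Until $K$ is chosen, the constants are independent of it. Since $q\le1$, we have $o(s_1)\le e^{-cKq\tau}+C\ell$.

Apply Lemma \ref{barriers}(b) to $g$ and to $1-g$, starting at $s_1$. During $[s_1,s_2]$, the values of $g$ on $X$ stay within $CK\ell$ of the interval $[\min_Xg(s_1),\max_Xg(s_1)]$. Next apply Lemma \ref{barriers}(a) to $g$ and to $1-g$, starting at $s_1+\tau$. During $[s_2-\tau,s_2]$, the values on $Y$ are within $CK\ell+2e^{-cKq\tau}$ of the same interval. Therefore
\[
D(s_2)\le C_2\big(K\ell+e^{-cKq\tau}\big)D(s),\qquad C_2=C_2(\Gamma).
\]
Choose $K$ so that $C_2e^{-cKx}\le\frac12e^{-x}$ for $x\ge1$. Then choose $\ell_0>0$ so that $C_2K\ell\le\frac12(1+\ell^{-2})^{-1/4}$ for $\ell\le\ell_0$. Both depend only on $\Gamma$. By the definition of $\gamma$,
\begin{equation}\label{strong}
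D\big(s+(2K+2)\tau\big)\le e^{-\gamma\tau/4}D(s)\qquad\text{if }q\tau\ge1\text{ and }\ell\le\ell_0 .
\end{equation}

\emph{Step 3: proof of (i).} If $q\tau\ge1$ and $\ell\le\ell_0$, iterating \eqref{strong} gives (i) for $t\ge(2K+2)\tau$. In the remaining cases $\gamma(\tau+1/q)\le C$, and iterating \eqref{fixed} gives (i) for all $t\ge0$.

\emph{Step 4: proof of (ii).} Let $T$ and $\beta$ be as in Lemma \ref{harnack}, and put $\kappa=8/\min\{\eta^2,D(s)^2\}$. We claim that
\begin{equation}\label{drop}
D(s)^2-D(s+T)^2\ge\frac\beta{8\kappa}=\frac\beta{64}\min\{\eta^2,D(s)^2\}.
\end{equation}
Choose opinions $\xi,\xi'$ held during $[s+T-\tau,s+T]$ with $|\xi-\xi'|=D(s+T)$. If $\kappa|\xi-\xi'|^2<4$, then $D(s+T)^2<D(s)^2/2$ and \eqref{drop} holds.

Otherwise, every point of $\RR^d$ is at distance at least $\kappa^{-1/2}$ from $\xi$ or from $\xi'$. After exchanging these two points if necessary, $\kappa|z_i(t)-\xi|^2\ge1$ on at least half of $\{\text{leaders of }X\}\times[s,s+2\tau)$.

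Let $\LB$ be the operator with the constant influence functions $f(\xi,\xi)$. Admissibility gives \eqref{close}. Take $g$ from Lemma \ref{transform}, and $\theta$ from Lemma \ref{barriers}(c) applied to $\LB$. Since $\sum_jr_{ij}\le1$, the function $g+4\varepsilon^2\theta$ satisfies all the hypotheses of Lemma \ref{harnack}. It is therefore at least $\beta$ on $[s+T-\tau,s+T]$. On that interval,
\[
4\varepsilon^2\theta\le C\varepsilon^2p\tau^2=Cc_0^2\le\beta/2
\]
for a suitable $c_0=c_0(\Gamma)$. At an agent and a time in this interval at which the opinion is $\xi$, Lemma \ref{transform}(c) now gives
\[
\beta/2\le4\kappa\big(D(s)^2-D(s+T)^2\big).
\]
This is \eqref{drop}. Apply Lemma \ref{recursion} to $a_n=D(nT)$. Since $D$ is nonincreasing and $\gamma\le1/(p^2\tau^3)=C_*/T$, estimate (ii) follows. The last assertion follows from (i), (ii) and Remark \ref{admissible}.
\end{proof}

\begin{Corollary}\label{cor}
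Let $0<\delta\le\frac12$.
\begin{enumerate}
\item[(a)] If the influence functions are $L$-Lipschitz functions of the difference of their arguments, then
\[
T_\delta\le C\tau+\frac C\gamma\Big(\frac{L^2D_0^2}{\Gamma^2}+\log\frac1\delta\Big).
\]
\item[(b)] If $\omega(r)\le Lr^\alpha$ for some $\alpha\in(0,1]$ and all $r>0$, and if $p\tau\ge1$, then
\[
T_\delta\le Cp^2\tau^3\Big[D_0^2\Big(\frac{L\tau\sqrt{\Lambda p}}{c_0\Gamma}\Big)^{2/\alpha}+\log\frac1\delta\Big].
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
Use Theorem \ref{main} with $\eta=\Gamma/L$ in (a), and with $\eta=\frac\Gamma{2\Lambda}(\Gamma\varepsilon/L)^{1/\alpha}$ in (b). For $p\tau\ge1$ we have $\gamma\ge1/(8p^2\tau^3)$.
\end{proof}

In case (a), the passage from the linear to the nonlinear system does not depend on the graph. The next result applies to systems with time-dependent links and delays, such as those of \cite{CCP1,CCP2}, when their influence functions are of the type in (a).

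\begin{Theorem}\label{network}
Consider any finite system \eqref{general} with continuous initial data and measurable, locally bounded $w_{ij}(t)\ge0$ and $\tau_{ij}(t)\in[0,\tau]$. Assume that $f_{ij}(\zeta,\zeta')=\tilde f_{ij}(\zeta-\zeta')$, with $\tilde f_{ij}$ positive and $L$-Lipschitz, and that $f_{ij}\ge\Gamma$ on $\Omega\times\Omega$. Let $\LB$ have the coefficients $w_{ij}(t)\tilde f_{ij}(0)$.

Let $0=t_0<t_1<\cdots$ and $\beta_n\in[0,1]$. Suppose that, for each $n$, every real solution of $\LB G=0$ with continuous data on $[t_n-\tau,t_n]$ satisfies $D(t_{n+1})\le(1-\beta_n)D(t_n)$. Then the solutions of \eqref{general} satisfy
\[
D(t_n)\le D_0\exp\Big(\frac{L^2D_0^2}{2\Gamma^2}-\frac1{128}\sum_{j<n}\beta_j\Big).
\]
\end{Theorem}

\begin{proof}
Let $\eta=\Gamma/L$. We may assume $D(t_n)>0$, and we put $\kappa=8/\min\{\eta^2,D(t_n)^2\}$. By Lemma \ref{recursion}, it suffices to prove $D(t_n)^2-D(t_{n+1})^2\ge\beta_n/(8\kappa)$. Let $\xi=z_i(t)$ and $\xi'=z_j(t')$ realize $D(t_{n+1})$. As in Step 4 above, we may assume $\kappa|\xi-\xi'|^2\ge4$.

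Apply Lemma \ref{transform}, with $s=t_n$ and $\varepsilon=0$, to the pairs $(\xi,\xi')$ and $(\xi',\xi)$. We obtain $g$ and $\tilde g$ with values in $[0,1]$, such that $\LB g\ge0$, $\LB\tilde g\ge0$ and $g+\tilde g\ge1$. Let $G$ and $\tilde G$ solve the linear system and agree with $g$ and $\tilde g$ on $[t_n-\tau,t_n]$. Lemma \ref{minimum} gives $g\ge G$, $\tilde g\ge\tilde G$ and $G+\tilde G\ge1$. Hence
\[
8\kappa\big(D(t_n)^2-D(t_{n+1})^2\big)\ge g_i(t)+\tilde g_j(t')\ge1-\tilde G_i(t)+\tilde G_j(t')\ge\beta_n .\qedhere
\]
\end{proof}

\section{Optimality of the rate and long transients}\label{opt}

\begin{Theorem}\label{sharp}
There is $C$, depending only on $\Gamma/\Lambda$, such that the following holds for all $N,M,h,k,\tau$ as in \eqref{model} and in every dimension.
\begin{enumerate}
\item[(i)] If the four influence functions are constants in $[\Gamma,\Lambda]$, then some solution satisfies $\limsup_{t\to\infty}t^{-1}\log d(t)\ge-C\gamma$.
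\item[(ii)] Let the influence functions be continuous and positive, with values in $[\Gamma,\Lambda]$ at some point $(\xi,\xi)$. For every $t\ge\tau$ there are initial data, arbitrarily close to $\xi$, with $D_0>0$ and $D(t)\ge\frac12D_0e^{-C\gamma t}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Consider \eqref{means} with the constants of (i), or with the constants $f(\xi,\xi)$ in case (ii). Its characteristic determinant is
\[
\Delta(\lambda)=Q(\lambda)Q^*(\lambda)-R(\lambda)R^*(\lambda)e^{-2\lambda\tau}.
\]
In Steps 1 and 2 we find a zero $\lambda\ne0$ of $\Delta$ with $\re\lambda\ge-C\gamma$. The two cases are separated by a constant $K\ge5$, which is fixed in Step 1.

\emph{Step 1: the case $Kq\tau\le1$ or $\ell\le e^{-3Kq\tau}$.} Constants in this step do not depend on $K$. In both alternatives we have $p\tau\le1$ and $\gamma=q$. Since $(p+qh/N)\tau\le\min\{3q\tau,\ell(1+q\tau)\}$, we also have
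\[
(p+qh/N)\,\tau\, e^{2Kq\tau}\le C .
\]
Consider the entire function
\[
F(\lambda):=\frac{\Delta(\lambda)}\lambda=(\lambda+A+B)Q^*+(\lambda+A^*+B^*)R+RR^*\,\frac{1-e^{-2\lambda\tau}}\lambda .
\]
For $|\lambda|\le Kq$, the bounds \eqref{sizes} give
\[
|Q^*|\le CK^2q,\qquad |R^*|\le CKq,\qquad |R|\le CK(p+qh/N)\le CKq,
\]
and the last fraction in $F$ has modulus at most $2\tau e^{2Kq\tau}$. Hence $|F|\le C_1K^3q$ on this disc, with $C_1=C_1(\Gamma)$. For real $\lambda\ge0$ the three terms of $F$ are positive, and
\[
0<F(0)\le Cq,\qquad F(\sqrt K\,q)\ge(A+B)(A^*+B^*+E^*)\sqrt K\,q\ge c\sqrt K\,q .
\]
If $F$ had no zero in the disc, then $\log(C_1K^3q/|F|)$ would be nonnegative and harmonic there. Harnack's inequality between the points $0$ and $\sqrt K\,q$ would give
\[
\frac52\log K+C\ge\frac{1-K^{-1/2}}{1+K^{-1/2}}\,(3\log K-C).
\]
Fix $K=K(\Gamma)$ so large that this fails. Then $F$ has a zero with $0<|\lambda|\le Kq=K\gamma$.

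\emph{Step 2: the case $Kq\tau>1$ and $\ell>e^{-3Kq\tau}$.} Let $\nu=\log(1+\ell^{-2})$. Then $\nu\le7Kq\tau$, so $\nu/\tau\le7K\gamma$. We claim that there is $\rho\in(0,C\nu]$ such that
\begin{equation}\label{left}
|H(\lambda)H^*(\lambda)|\ge e^{-2\rho}\qquad\text{if }\ \tau\re\lambda=-\rho,\quad \pi\le\tau\im\lambda\le2\pi .
\end{equation}

Suppose first that $p\tau\ge K_1$, with $K_1=K_1(\Gamma)$ large. For $\rho\le1$ and $\lambda$ as in \eqref{left}, each rate $\mu$ in Lemma \ref{mixture} satisfies $|\lambda/\mu|\le C/(p\tau)\le\frac12$. As $\re\lambda\le0$, we have $\re(1+\lambda/\mu)^{-1}\ge1-2|\lambda/\mu|^2$. Consequently $|HH^*|\ge1-C_2/(p\tau)^2$, with $C_2$ independent of $\rho$ and $K_1$. Take $\rho=C_2/(p\tau)^2$, and $K_1$ so large that $\rho\le\frac12$. Then \eqref{left} holds. Moreover $\rho\le C\nu$, because $1\le\ell\le2p\tau$.

Suppose next that $p\tau\le K_1$, so that $\ell\le C$ and $\nu\ge c$. Let $\rho>0$ and let $\lambda$ be as in \eqref{left}. Using $1/\tau<K$ and $|\lambda+A|\ge\max\{1/\tau,A-\rho/\tau\}$, we get
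\[
|\lambda|\le\frac{\rho+7}\tau,\qquad |\lambda+A+B|\le C(\rho+7),\qquad A+\frac1\tau\le(\rho+2)|\lambda+A| .
\]
It follows that
\[
\frac1{|H|}=\Big|1+\frac{\lambda(\lambda+A+B)}{E(\lambda+A)}\Big|\le1+\frac{C(\rho+7)^3}{E(1+A\tau)},
\]
and the same holds with stars. By \eqref{sizes}, $E(1+A\tau)\ge c\ell$ and $E^*(1+A^*\tau)\ge cq\tau\ge c$. Hence
\[
|HH^*|^{-1}\le C_3(\rho+7)^6/\ell\le C_3(\rho+7)^6e^\nu,\qquad C_3=C_3(\Gamma).
\]
Take $\rho=\rho_0+\nu$, where $\rho_0>0$ is such that $C_3(x+7)^6\le e^x$ for $x\ge\rho_0$. Then \eqref{left} holds and $\rho\le C\nu$. The claim is proved.

By Lemma \ref{mixture}, $H$ and $H^*$ map the open upper half-plane into the open lower one, and have modulus at most $1$ on the imaginary axis. With principal logarithms, define
\[
\Theta(\lambda)=\log H(\lambda)+\log H^*(\lambda)-2\lambda\tau+4\pi\mathrm i
\]
on the rectangle $-\rho\le\tau\re\lambda\le0$, $\pi\le\tau\im\lambda\le2\pi$. Its real part is nonnegative on the left side, by \eqref{left}, and nonpositive on the right side. Its imaginary part is positive on the bottom side and negative on the top side. By the Poincar\'e--Miranda theorem \cite{Kulpa}, a continuous map of a rectangle into $\RR^2$ with these sign conditions has a zero. At that zero $HH^*e^{-2\lambda\tau}=1$. So $\Delta(\lambda)=0$, $\lambda\ne0$ and $\re\lambda\ge-C\nu/\tau\ge-C\gamma$.

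\emph{Step 3: conclusion.} The zero $\lambda$ gives a nontrivial exponential solution of \eqref{means}. Assigning to each agent the value of its class, we obtain a complex solution $e^{\lambda t}\zeta$ of $\LB g=0$. The entries of $\zeta$ are not all equal, since otherwise the first equation of \eqref{means} would force $\lambda=0$. Normalize $\zeta$ so that $\zeta_i-\zeta_j=1$ for some $i,j$. The real part of $e^{\lambda t}\zeta$, times a unit vector $e\in\RR^d$, proves (i).

The complex solution satisfies $D(t)=e^{t\re\lambda}D(0)>0$. Fix $t\ge\tau$, and multiply $\zeta$ by a complex number of modulus one so that $D(t)$ is attained by a real difference. The real part $g$ then satisfies $D(t)\ge e^{-C\gamma t}D(0)>0$. Making the followers constant on $[-\tau,0]$ leaves $D(t)$ unchanged and does not increase $D(0)$.

Now let $z^a$ solve \eqref{model} with initial data $\xi+a\,g\,e$, where $a>0$. It stays within $O(a)$ of $\xi$, so its coefficients converge uniformly to those of $\LB$ as $a\to0$. By Gr\"onwall's lemma, $(z^a-\xi)/a\to g\,e$ uniformly on $[0,t]$. This proves (ii).
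\end{proof}

\begin{Remark}\rm
Adding leaders can slow consensus down. Let $M=N$, so that $p/2\le q\le p$. Then the optimal rate has order $\Lambda hk/N^2$ when $hk\le N^2/(\Lambda\tau)$, and order $N^4/(\Lambda^2h^2k^2\tau^3)$ when $hk\ge N^2/(\Lambda\tau)$. Its order is largest when $hk$ is comparable to $N^2/(\Lambda\tau)$, if such a choice is available.
\end{Remark}

Finally, we show that the factor $e^{D_0^2/(2\eta^2)}$ in Theorem \ref{main}(ii) cannot in general be replaced by a constant independent of $\tau$.

\begin{Theorem}\label{slow}
Let $d=2$, $N=3$, $M=2$, $k=2$, $h=1$ and $\psi=\psi^*=\phi^*\equiv1$. There is a continuous function $\phi$ with values in $[\frac12,2]$, independent of $\tau$, with the following property. For every sufficiently large integer $\tau$, some solution with initial data in $[-1,1]^2$ satisfies $d(t)\ge\frac12$ at a time $t\ge e^{\sqrt\tau}$.
\end{Theorem}

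\begin{proof}
\emph{Step 1: a slow system with a time-dependent coefficient.} Let $H,H^*$ correspond to four influence functions equal to $1$. Then $A=A^*=1$, $B=B^*=E=\frac13$, $E^*=\frac23$, and so $H'(0)=-4$ and $(H^*)'(0)=-2$. For small real $\lambda\ne0$ put
\[
a(\lambda):=\frac{1/H(\lambda)-1}{H^*(\lambda)e^{6\lambda}-1}.
\]
Let $\zeta_i(\lambda)$ equal $1$ on the leaders of $X$, $1/(1+\lambda)$ on the follower of $X$, $H^*(\lambda)$ on the leader of $Y$, and $H^*(\lambda)/(1+\lambda)$ on the follower of $Y$. As $\lambda\to0$, we have $a(\lambda)\to1$ and $\zeta_i(\lambda)\to1$.

Set $\lambda=8/\sqrt\tau$ and $P=2\tau+6$, with $\tau$ large. For $n\in\frac12\mathbb Z$ let $\theta_i^n(t)=t-nP$ on $X$ and $\theta_i^n(t)=t-\tau-nP$ on $Y$. Define
\[
G_i^{n,\pm}(t)=\zeta_i(\pm\lambda)\,e^{\pm\lambda\theta_i^n(t)-2\sqrt\tau},\qquad b^n=1-G^{n,+}-G^{n,-}.
\]
Substitution shows that $G^{n,\pm}$ satisfies \eqref{means} with $\bar\phi=a(\pm\lambda)$, provided that the delayed input of the leaders of $X$ is taken from $G^{n-1,\pm}$. Indeed, that input has phase $\theta_i^n(t)+6$.

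For large $\tau$, the inequality $b_i^n(t)>0$ implies $|\theta_i^n(t)|<\tau/3$. So, for each agent and each time, at most one $b_i^n$ is positive. The functions
\[
b=\sum_{n\in\mathbb Z}(b^n)_+,\qquad \tilde b=\sum_{n\in\mathbb Z+1/2}(b^n)_+
\]
therefore satisfy $b+\tilde b\le1$.

Let $\varphi_\tau(t)$ be the continuous function of period $P/2$ that equals $a(\lambda)$ on $[1,\tau/3]$, equals $a(-\lambda)$ on $[-\tau/3,-1]$, and is affine on the gaps. Then $\varphi_\tau\to1$ uniformly as $\tau\to\infty$. Let $\LL$ be the operator in which $\phi$ is replaced by $\varphi_\tau(t)$. We claim that
\begin{equation}\label{sub}
\LL b\le Ce^{-2\sqrt\tau},\qquad \LL\tilde b\le Ce^{-2\sqrt\tau}.
\end{equation}
Where $b_i=0$, we have $(\LL b)_i\le0$ almost everywhere. Where $b_i=b_i^n>0$, bound the other values of $b$ from below by $b^n$, or by $b^{n-1}$ for the delayed input to $X$. All terms then cancel, except at the leaders of $X$, where the remainder is at most
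\[
C\sum_\pm|\varphi_\tau(t)-a(\pm\lambda)|\,G_i^{n,\pm}(t).
\]
Since $|\theta_i^n|<\tau/3$, the term with sign $\pm$ vanishes unless $\pm\theta_i^n\le1$. In that case it is at most $Ce^{-2\sqrt\tau}$. The same argument applies to $\tilde b$, and \eqref{sub} follows.

Let $\LL g=0$, with $g=b$ on $[-\tau,0]$; the past values of the followers play no role. Then $1-g\ge\tilde b$ on $[-\tau,0]$. As $\LL(t_+)\ge1$ for $t>0$, Lemma \ref{minimum} gives
\[
g\ge b-Cte^{-2\sqrt\tau},\qquad 1-g\ge\tilde b-Cte^{-2\sqrt\tau},\qquad t\ge0 .
\]
Choose $n\in\mathbb Z$ with $t_\tau:=nP+\tau\in[e^{\sqrt\tau},e^{\sqrt\tau}+P]$. At that time $\theta_i^n=0$ on $Y$ and $\theta_i^{n+1/2}=-3$ on $X$. Hence $g(t_\tau)\ge1-Ce^{-\sqrt\tau}$ on $Y$, and $g(t_\tau)\le Ce^{-\sqrt\tau}$ on $X$.

\emph{Step 2: the second coordinate as a clock.} Let $\rho_\tau$ be a positive solution of $\dot\rho=-(1+\varphi_\tau/3)\rho$. It maps $[0,t_\tau]$ homeomorphically onto an interval $I_\tau$. Choose the values $\rho_\tau(0)$ successively, for large integers $\tau$, so that the intervals $I_\tau\subset(0,1]$ are disjoint and decrease to $0$.

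Define $\Phi(\rho_\tau(t))=\varphi_\tau(t)$ on $I_\tau$, and $\Phi(0)=1$. Extend $\Phi$ affinely across the gaps, and as a constant beyond the first interval. Since $\varphi_\tau\to1$ uniformly, $\Phi$ is continuous on $[0,\infty)$. It has values in $[\frac12,2]$ if the first integer used is large enough. Let $\phi(\zeta,\zeta')$ be $\Phi$ evaluated at the absolute value of the second coordinate of $\zeta$.

On $[0,t_\tau]$, let the first coordinates of the opinions be $g$. Let the second coordinates be $\rho_\tau$ for $x_1$, $-\rho_\tau$ for $x_2$, and zero for the other agents, with constant past values. Along these functions $\phi=\varphi_\tau(t)$ for both leaders of $X$. In the second coordinate, the influences of $x_1$ and $x_2$ on $x_3$ and on $y_1$ cancel. The equations for $x_1$ and $x_2$ in that coordinate reduce to $\dot\rho=-(1+\varphi_\tau/3)\rho$. We thus have a solution of \eqref{model} on $[0,t_\tau]$, which extends to all later times. It satisfies $d(t_\tau)\ge1-Ce^{-\sqrt\tau}\ge\frac12$.
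\end{proof}

\end{document}
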